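\documentclass[12pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\begin{document}
\title[The probability of each integer in a random addition chain]
{On the probability that a random star addition chain ends at a given integer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A uniformly random star addition chain is the random Fibonacci sequence $X_n=X_{n-1}+X_{U_n}$, where $U_n$ is uniform on the whole past. We prove a local limit theorem for $X_n$ at the level of individual integers. For every integer $k$ such that $(\log k)/\sqrt n$ lies in a fixed compact subset of $(0,\infty)$, it gives the number of star chains of length $n$ ending at $k$ in terms of the moments of $X_n$, with a power-saving relative error. The main term depends on the size of $k$ and not on its arithmetic. We deduce that $X_n$ is close in total variation to a discretized log-normal variable, and that its reduction modulo $q$ has a cutoff with Gaussian profile, uniformly over all moduli. We also find the asymptotic probability of its most likely value.
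\end{abstract}

\maketitle

\section{Introduction and Motivation}

Most limit theorems for random Fibonacci sequences describe their logarithm. This is true of the work of Viswanath \cite{VIS}, and of the recent paper of Bercu and Gamboa \cite{BG} on sequences in which each term is the previous one plus a term chosen at a bounded random distance. Such sequences are also addition chains. Following the use of random chains in cryptography \cite{HLMTV}, Bercu and Gamboa hope to produce random keys with them, and they suggest allowing unbounded delays. For a key, the size is only a small part of what matters. One needs to know the probability of each integer.

Our first motivation is that the law of the logarithm can say very little about this. By the block decomposition in \cite[Appendix C]{BG}, the $n$-th term of a Bernoulli-Fibonacci sequence is a product of Fibonacci numbers indexed by a partition of $n-1$. It is exponentially large in $n$ and its logarithm is asymptotically Gaussian, yet it takes only $e^{O(\sqrt n)}$ values. We show that the picture is the opposite when the second summand is drawn uniformly from the whole past,
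\begin{equation}\label{UK}
X_0=1,\qquad X_n=X_{n-1}+X_{U_n}.
\end{equation}

Our second motivation is a counting problem. The sequence \eqref{UK} is a uniformly random star addition chain in the sense of Brauer \cite{BRA}. As Bonner \cite{BON} points out, computing $\dP(X_n=k)$ is the same as counting the star chains of length $n$ for $k$. The model goes back to Ulam \cite{BSU}. Kac \cite{KAC} found the growth of its first two moments, Bonner \cite{BON} proved that $n^{-1/2}\log\dE[X_n^m]$ converges for every integer $m\ge1$, and Wallner \cite{WAL} studied the mean for chains of higher arity. Ben-Naim and Krapivsky \cite{BK} predicted from simulations that $X_n$ is asymptotically log-normal, and they computed $\dP(X_n=k)$ for a few extreme values of $k$. For general addition chains of nearly minimal length, De Koninck, Doyon and Verreault \cite{DDV} count the chains ending in a dyadic interval, up to exponential factors. We know of no earlier asymptotic formula for the number of star chains whose length and endpoint are both prescribed.

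We prove such a formula for all $k$ with $\log k$ of order $\sqrt n$. This range contains the typical values of $X_n$ as well as its large deviations at speed $\sqrt n$. The log-normal law is a by-product, and the point of the result is its resolution. Local limit theorems for random matrix products, such as \cite{DKW,GQX}, locate a logarithm in an interval of fixed length. Here $\log X_n$ is located in an interval of length $1/k$, which is exponentially small in $\sqrt n$.

The proof uses the circle method. After cutting the chain in the middle, $X_n$ is a sum of conditionally independent terms, each the product of a quantity from the first half and one from the second half. The main new step shows that a very small separation between the phases $\eta X_u$ modulo $1$ is amplified by the recursion. It is combined with the classical exponential tilting of Bahadur and Rao \cite{BR} and with an induction on arguments of complex numbers in the style of Barvinok \cite{BAR}.

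Section 2 defines the model, Section 3 states the results, and Section 4 lists some open questions. The proofs occupy Appendices A to D.

\section{Random star addition chains}

\begin{defi}
A star chain of length $n$ for $k$ is a sequence $1=x_0,x_1,\ldots,x_n=k$ such that, for each $1\le v\le n$, $x_v=x_{v-1}+x_u$ for some $u<v$. We write $N(n,k)$ for the number of these chains. The random star chain is the sequence \eqref{UK}, where the $U_v$ are independent and $U_v$ is uniform on $\{0,\ldots,v-1\}$.
\end{defi}

A star chain is strictly increasing, so it determines the indices $U_v$. Hence
$$N(n,k)=n!\,\dP(X_n=k).$$
For real $t$, we define the moments and the tilted laws by
$$m_n(t)=\dE[X_n^t],\qquad d\dP_t=\frac{X_n^t}{m_n(t)}\,d\dP .$$

Our analysis rests on the usual graph of an addition chain \cite[Section 4.6.3]{KNU}. Its vertices are $0,\ldots,n$. For every $v\ge1$, it has an edge from $v-1$ to $v$ and a second edge from $U_v$ to $v$, which we call a \emph{chord}. Let $Z(a,b)$ be the number of paths from $a$ to $b$, with $Z(a,a)=1$. This is also the number of families of chords contained in $[a,b]$ with disjoint interiors. We have $X_v=Z(0,v)$, and we set $Y_v=Z(v,n)$.

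A path either visits a given intermediate vertex or jumps over it by exactly one chord. Therefore, for $a\le b\le b'$,
\begin{equation}\label{CUT}
Z(a,b')=Z(a,b)Z(b,b')+\sum_{v\,:\,a\le U_v<b<v\le b'}Z(a,U_v)Z(v,b'),
\end{equation}
and in particular
\begin{equation}\label{MULT}
Z(a,b)Z(b,b')\le Z(a,b')\le nZ(a,b)Z(b,b').
\end{equation}
Deleting a chord divides $Z(a,b)$ by at most $2$. It follows that changing one variable $U_v$ changes $\log Z(a,b)$ by at most $\log2$.

\section{Main results}

We begin with the function which governs all our formulas.

\begin{thm}\label{T-MOM}
There is an infinitely differentiable function $\Lambda$ on $\dR$ such that, for all $\eps>0$ and uniformly for $t$ in compact sets,
$$\log m_n(t)=\sqrt n\,\Lambda(t)+O(n^\eps).$$
Moreover, $\Lambda''>0$ and $\Lambda'$ is a bijection from $\dR$ onto $(0,\infty)$.
\end{thm}
\noindent{\bf Proof.} See Appendix B. \qed

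\medskip
Our main result is the following local limit theorem.

\begin{thm}\label{T-LLT}
For every $T>0$, there is $c>0$ such that, uniformly over $|t|\le T$ and over all integers $k\ge1$,
$$
\dP(X_n=k)=\frac{m_n(t)}{k^{t+1}n^{1/4}\sqrt{2\pi\Lambda''(t)}}
\left[\exp\left(-\frac{(\log k-\sqrt n\,\Lambda'(t))^2}{2\sqrt n\,\Lambda''(t)}\right)+O(n^{-c})\right].
$$
\end{thm}
\noindent{\bf Proof.} See Appendices C and D. \qed

\medskip
Choosing $t$ according to $k$ turns the error into a relative one.

\begin{thm}\label{T-COUNT}
For all $0<a<a'$, there is $c>0$ with the following property. Let $k$ be an integer with $a\sqrt n\le\log k\le a'\sqrt n$, and let $t$ solve $\Lambda'(t)=(\log k)/\sqrt n$. Then, uniformly in $k$,
$$N(n,k)=\frac{n!\,m_n(t)}{k^{t+1}n^{1/4}\sqrt{2\pi\Lambda''(t)}}\big(1+O(n^{-c})\big).$$
Moreover, uniformly over the integers $k'\in[k/2,2k]$,
$$\frac{N(n,k')}{N(n,k)}=\Big(\frac{k}{k'}\Big)^{t+1}\big(1+O(n^{-c})\big).$$
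\end{thm}
\noindent{\bf Proof.} By Theorem \ref{T-MOM}, $t$ stays in a compact set. Apply Theorem \ref{T-LLT} with this $t$ to $k$ and to $k'$. \qed

\begin{rem}
In this range, a prime, a power of two and a factorial of comparable sizes all obey the same formula. Some restriction on $k$ is necessary, since $N(n,2^n)=1$ while $N(n,2^n-1)=0$ for $n\ge3$.
\end{rem}

We finally return to random keys. Let $\beta=\Lambda'(0)$ and $\sigma^2=\Lambda''(0)$, let $\Phi$ be the standard normal distribution function, and set
$$p_n(k)=\frac{1}{k\sigma n^{1/4}\sqrt{2\pi}}\exp\left(-\frac{(\log k-\beta\sqrt n)^2}{2\sigma^2\sqrt n}\right).$$

\begin{thm}\label{T-KEY}
The following hold as $n\to\infty$.
\begin{enumerate}
\item[(i)] For some $c>0$, $\sum_{k\ge1}|\dP(X_n=k)-p_n(k)|=O(n^{-c})$.
\item[(ii)] Uniformly over all integers $q\ge1$, the total variation distance between $X_n\bmod q$ and the uniform distribution modulo $q$ is
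$$\Phi\left(\frac{\log q-\beta\sqrt n}{\sigma n^{1/4}}\right)+o(1).$$
\item[(iii)] We have $\displaystyle\max_k\dP(X_n=k)\sim\frac{m_n(-1)}{n^{1/4}\sqrt{2\pi\Lambda''(-1)}}$. In particular, the min-entropy of $X_n$ is equivalent to $-\Lambda(-1)\sqrt n$.
\end{enumerate}
\end{thm}
\noindent{\bf Proof.} See the end of Appendix D. \qed

\begin{rem}
Kac's result gives $\Lambda(1)=2$, so $\beta<2$ by strict convexity. The simulations of \cite{BK} suggest $\beta\approx1.889$. By (ii), the chain produces an almost uniform residue modulo any $q$ which is smaller than its typical endpoint by more than the natural fluctuations. No arithmetic condition on $q$ is needed.
\end{rem}

\section{Further questions}

We have no closed form for $\beta$ or $\sigma$. We expect, but do not prove, that $N(n,k+1)\sim N(n,k)$ in the much wider range where $k/n\to\infty$ and $(\log k)/n\to0$. Finally, our chains have length of order $\log^2k$, whereas efficient chains have length of order $\log k$. It would be useful to have an analogue of Theorem \ref{T-LLT} for a random chain with exponential growth.

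\section*{Appendix A}
\begin{center}{\small GROWTH ESTIMATES UNDER REGULAR LAWS}\end{center}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}

Throughout the appendices, $n$ is large, $\cF_v$ is generated by $U_1,\ldots,U_v$, and
$$\rho(a,b)=\sqrt b-\sqrt a,\qquad H=\exp(\log^{3/2}n).$$
A quantity is \emph{negligible} if it is $O(e^{-c\log^2n})$ for some $c>0$. It stays negligible when multiplied by a fixed power of $H$.

A law $\dQ$ for $(U_1,\ldots,U_n)$ is \emph{$\kappa$-regular} if $\dQ(\omega)\le\kappa\dQ(\omega')$ whenever the configurations $\omega$ and $\omega'$ differ in one coordinate. This property passes to marginal laws and to conditional laws given some of the coordinates. Given any set of other coordinates, each value of $U_v$ then has probability between $1/(\kappa v)$ and $\kappa/v$. By Section 2, $\dP_t$ is $2^{|t|}$-regular. Constants below may depend on $\kappa$.

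We often use the following Chernoff bound. If successive events have conditional probabilities at least $p_1,p_2,\ldots$, with sum $\mu$, then fewer than $\mu/2$ of them occur with probability at most $e^{-\mu/8}$.

\begin{lem}\label{L-GROW}
Let $\dQ$ be $\kappa$-regular. For $a<b$, let $\rho=\rho(a,b)$ and let $\nu(a,b)$ be the number of chords contained in $[a,b]$.
\begin{enumerate}
\item[(i)] $\dQ(\nu(a,b)\ge r)\le(4\kappa\rho^2)^r/r!$ for every integer $r\geq 1$, and $Z(a,b)\le2^{\nu(a,b)}$.
\item[(ii)] $\dQ(\nu(a,b)=0\mid\cF_a)\le\exp(-\rho^2/(2\kappa))$.
\item[(iii)] $\dE_\dQ[Z(a,b)^p]\le\exp(C_p\rho)$ for every integer $p\ge1$.
\item[(iv)] For every $A$, there is $c_1\in(0,1]$ with $\dQ(X_{\lfloor n/2\rfloor}\le e^{c_1\sqrt n})\le e^{-A\sqrt n}$.
\end{enumerate}
\end{lem}

\begin{proof}
The chord ending at $v\in(a,b]$ lies in $[a,b]$ with conditional probability within a factor $\kappa$ of $(v-a)/v$. The sum of these ratios lies in $[\rho^2/2,4\rho^2]$. This gives (i) and (ii).

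For (iii), put $Z(a,u)=0$ if $u<a$, and let
$$V_v=Z(a,v)+(v+1)^{-1/2}\sum_{u<v}Z(a,u).$$
Then $V_a=1$ and $V_{v+1}\le(1+\zeta)V_v$, where $\zeta V_v=(v+1)^{-1/2}Z(a,v)+Z(a,U_{v+1})$. We have $0\le\zeta\le2$ and $\dE_\dQ[\zeta\mid\cF_v]\le(1+\kappa)/\sqrt{v+1}$. Hence $\dE_\dQ[(1+\zeta)^p\mid\cF_v]\le1+3^p(1+\kappa)/\sqrt{v+1}$, and we multiply these bounds.

For (iv), let $r=\lceil2c_1\sqrt n\rceil$ and choose $2r$ consecutive intervals in $[n/4,n/2]$, each with $\rho\ge c/c_1$. If $X_{\lfloor n/2\rfloor}\le e^{c_1\sqrt n}$, then by \eqref{MULT} at least $r$ of them contain no chord. By (ii), this has probability at most $4^r\exp(-c'r/c_1^2)$, and we take $c_1$ small.
\end{proof}

\section*{Appendix B}
\begin{center}{\small THE COMPLEX MOMENTS}\end{center}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{lem}{0}

Fix $T>0$ and a small $\eps>0$, and assume $|t|\le T$. In expressions such as $L^C$ or $n^{C\eps}$, the constant $C$ depends on $T$ but not on $\eps$. Let $L$ be an integer in $[n^\eps/2,n^\eps]$, and set
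$$\ell=L^4,\qquad J=\lfloor\sqrt n/\ell\rfloor,\qquad b_j=(j\ell)^2\ \ (0\le j<J),\qquad b_J=n.$$
Block $j$ is $(b_{j-1},b_j]$, and $\omega_j$ is the family of the $U_v$ with $v$ in this block. Define
$$g_j=\log Z(b_{j-1},b_j),\qquad h_j=\log Z(b_{j-1},b_{j+1})-g_j-g_{j+1}\ge0,$$
\begin{equation}\label{DEFS}
S=\sum_{j=1}^J\min(g_j,\ell^3)+\sum_{j=1}^{J-1}\min(h_j,\log L).
\end{equation}
A chord ending in block $j$ is \emph{local} if $j\le2$ or if it starts at or after $b_{j-2}$. Only local chords affect $S$. Adding, deleting or moving one chord changes $S$ by at most $5\log2$. Hence the law $\dQ_t$ proportional to $e^{tS}\dP$ is $32^T$-regular.

We call a configuration \emph{good} if $|\log X_n-S|\le e^{-\sqrt L}$ and, for all $a\le b\le b'$,
\begin{align}
Z(a,b)&\ge e^{\rho(a,b)/(2\log n)}\quad\text{if }\rho(a,b)\ge\log^3n,\label{G1}\\
Z(a,b)&\le L\quad\text{if }\rho(a,b)\le1/L,\label{G2}\\
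Z(a,b')&\le LZ(a,b)Z(b,b').\label{G3}
\end{align}
It is \emph{very good} if it is good and remains so after any change of one coordinate.

\begin{lem}\label{L-GOOD}
Under a $\kappa$-regular law, the configuration is very good outside an event of negligible probability.
\end{lem}

\begin{proof}
By regularity, passing from good to very good multiplies the exceptional probability by at most $\kappa n^2$. By Lemma \ref{L-GROW}, the following hold outside an event of negligible probability. Every interval with $\rho\ge\log n$ contains a chord. Every interval with $\rho\le1/L$ contains at most $\log_2L$ chords. Every interval with $\rho\le2\log^3n$ contains at most $\log^7n$ chords. Finally, $g_j\le\ell^3$ for all $j$. The first two facts give \eqref{G1} and \eqref{G2}.

Divide \eqref{CUT} by $Z(a,b)Z(b,b')$. The term indexed by $v$ is at most $1/(Z(U_v,b)Z(b,v))$. By \eqref{G1}, this is at most $1/n$ unless both $\rho(U_v,b)$ and $\rho(b,v)$ are less than $\log^3n$. The quotient is therefore at most $2+\log^7n$, which gives \eqref{G3}. In particular, the truncations in \eqref{DEFS} are inactive.

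Fix $1\le j<J$ and $a=b_{j-1}$. Let $r(v)=X_aZ(a,v)/X_v$, which lies in $[1/L,1]$ for $v\ge a$, and put $r(v)=0$ for $v<a$. For $a\le b\le v$, \eqref{CUT} yields
$$r(v)=\frac{X_bZ(b,v)}{X_v}\,r(b)+\sum_{w\,:\,U_w<b<w\le v}\frac{X_{U_w}Z(w,v)}{X_v}\,r(U_w).$$
This is a convex combination. The first weight is at least $1/L$, and the weight indexed by $w$ is at most $1/Z(U_w,b)$. Write $\mathrm{osc}(b)$ for the oscillation of $r$ on $[b,n]$. If $a\le a'<b$ and $\rho(a',b)=L$, we obtain
$$\mathrm{osc}(b)\le(1-1/L)\,\mathrm{osc}(a')+2ne^{-L/(2\log n)}.$$
After $L^3$ iterations, this gives $|\log r(b_{j+1})-\log r(b_j)|\le e^{-\sqrt L}/n$. Equivalently, $\log X_{b_{j+1}}-\log X_{b_j}$ is within $e^{-\sqrt L}/n$ of $g_{j+1}+h_j$. It remains to sum over $j$.
\end{proof}

We apply this lemma to both $\dP_t$ and $\dQ_t$. It shows that $\log m_n(t)-\log\dE[e^{tS}]$ is negligible, and that so is
\begin{equation}\label{COMP}
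\dE_t[X_n^{i\tau};B]-\dE_{\dQ_t}[e^{i\tau S};B],
\end{equation}
uniformly over all events $B$ and all $|\tau|\le H^2$.

\begin{lem}\label{L-ZERO}
The function $f(z)=\log\dE[e^{zS}]$ is analytic for $|\Re z|\le T$ and $|\Im z|\le L^{-C}$. In this rectangle, $f^{(r)}(z)=O_r(\sqrt n\,L^{Cr})$ for every $r\ge1$.
\end{lem}

\begin{proof}
Write $S=\sum_js_j(\omega_{j-1},\omega_j)$, where $s_j=\min(g_j,\ell^3)+\min(h_{j-1},\log L)$ and $h_0=0$. Let $z=x+i\tau$ with $|x|\le T+1$. Define $F_J=1$ and $F_{j-1}=\dE[e^{zs_j}F_j\mid\omega_{j-1}]$, so that $F_0=\dE[e^{zS}]$. Put $\delta=L^{-2T-2}$ and $\theta=\delta/L$, and assume $|\tau|\le\theta^2/\ell^3$.

We show by downward induction that $F_j$ does not vanish and that its argument stays within $\theta$ of a constant. Suppose that $\arg F_j=\alpha+\psi(\omega_j)$ with $|\psi|\le\theta$. Let $\mu_\omega$ be the probability measure proportional to $e^{xs_j(\omega,\omega_j)}|F_j(\omega_j)|\,\dP(d\omega_j)$. Since $s_j$ varies by at most $\log L$ in its first argument, $\mu_\omega\ge\delta\mu_{\omega^*}$ for any fixed $\omega^*$. Now $F_{j-1}(\omega)$ is a positive multiple of
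$$e^{i\alpha}\int e^{i(\psi+\tau s_j)}d\mu_\omega=e^{i\alpha}\Big(1+i\int\psi\,d\mu_\omega+O(\theta^2)\Big).$$
It is thus nonzero, and its argument is within $(1-\delta)\theta+O(\theta^2)\le\theta$ of $\alpha+\delta\int\psi\,d\mu_{\omega^*}$. This closes the induction.

Since $0\le S\le2\sqrt n\,\ell^2$, we have $\Re f\le C\sqrt n\,\ell^2$ in this region, and $|f|\le C\sqrt n\,\ell^2$ on its real axis. The Borel-Carath\'eodory and Cauchy inequalities give the bounds in a smaller rectangle.
\end{proof}

\begin{lem}\label{L-DECAY}
Let $B$ be an event determined by the $U_v$ with $v\notin(0.6n,0.9n]$. Uniformly in $B$ and $|\tau|\le H^2$, up to a negligible additive term,
$$|\dE_t[X_n^{i\tau};B]|\le\dP_t(B)\exp\big(-\min(\tau^2,1)\sqrt n\,L^{-C}\big).$$
\end{lem}

\begin{proof}
By \eqref{COMP}, we may work with $S$ under $\dQ_t$, and we may assume $\tau\neq0$. Consider the even $j$ for which block $j$ lies in $(0.6n,0.9n]$. Their number is of order $\sqrt n/\ell$. Let $I_j$ consist of the last $\lfloor\sqrt n/\ell^2\rfloor$ vertices of block $j$, and let $\cH$ be generated by the $U_v$ with $v$ outside all the $I_j$. Then $B\in\cH$.

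Call $j$ \emph{empty} if no chord ending in $I_j$ is local. Given $\cH$, we have $S=S_0+\sum_jW_j$, where $S_0$ is constant and $W_j$ depends only on the local chords ending in $I_j$, with $W_j=0$ when $j$ is empty. The families $(U_v)_{v\in I_j}$ are therefore conditionally independent under $\dQ_t$. By regularity, each $j$ is empty with conditional probability $1-O(1/\ell)$. Hence at least half of them are empty, outside an event of negligible probability.

Let $\gamma=\min(1,1/|\tau|)$. Call $j$ \emph{active} if, for every $v\in I_j$, there are at least $\sqrt n/(2L)$ vertices $u$ such that $W_j\in[\gamma L^{-4},\gamma]$ when the chord from $u$ to $v$ is the only local chord ending in $I_j$. This property is $\cH$-measurable. For active $j$, the conditional probability that $W_j=0$ is at least $1/2$, and the conditional probability that $W_j\in[\gamma L^{-4},\gamma]$ is at least $c/(L\ell^2)$. Thus
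$$|\dE_{\dQ_t}[e^{i\tau W_j}\mid\cH]|\le1-\min(\tau^2,1)L^{-C}.$$
It suffices to show that, in a very good configuration, every empty $j$ is active.

Fix $v\in I_j$. Let $u_1$ be the last vertex with $X_{u_1}\le\gamma X_v/2$, so that $X_{u_1}\ge\gamma X_v/4$. By \eqref{G2} and \eqref{G3}, every $u\le u_1$ with $\rho(u,u_1)\le1/L$ satisfies
$$\frac{\gamma}{4L^2}\le\frac{X_u}{X_v}\le\frac\gamma2.$$
Since $\gamma\ge H^{-2}$, \eqref{G1} shows that these vertices lie in block $j$. There are thus at least $\sqrt n/(2L)$ of them. As $U_v<b_{j-2}$, we also have $X_{U_v}\le X_u/2$. Moving $U_v$ to $u$ adds $(X_u-X_{U_v})Y_v$ to $X_n$, and $X_vY_v/X_n\in[1/L,1]$. So $\log X_n$ increases by an amount in $[\gamma/(16L^3),\gamma/2]$. Both configurations are good, and hence $S$ increases by an amount in $[\gamma L^{-4},\gamma]$.
\end{proof}

\begin{lem}\label{L-POIS}
There is $\lambda_L(t)$, depending only on $L$ and $t$, such that $f(t)=\sqrt n\,\lambda_L(t)+O(L^C)$.
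\end{lem}

\begin{proof}
Let $S_1$ be obtained from \eqref{DEFS} by keeping the terms which involve only the blocks $3,\ldots,J-1$. Then $S-S_1=O(\ell^3)$. For $v$ in such a block $j$, let $a_v=b_{j-2}$, so that $a_v\ge v/9$ and $v-a_v\le4\ell\sqrt v$.

To each $u\in[a_v,v)$, attach the cell $(\sqrt u,\sqrt{u+1}]\times(\sqrt{v-1},\sqrt v]$. Let $\Pi_1$ be a Poisson process on the union of all the cells, whose intensity is constant on each cell and gives it mass $\log(v/a_v)/(v-a_v)$. In each nonempty row $v$, select a point by means of independent uniform marks. Each cell is selected with probability exactly $1/v$. This realizes the local chords, and hence $S_1$.

The intensity of $\Pi_1$ at $(x,y)$ is $4(1+O(\ell/y))$. Let $\Pi_2$ be a Poisson process of intensity $4$ on the part of the same region where $x<y$. Define $S_2$ like $S_1$, replacing $Z(b_i,b_j)$ by the number of families of disjoint intervals $[x,y]\subset(i\ell,j\ell]$ with $(x,y)\in\Pi_2$. We obtain both processes by thinning one marked Poisson process $\Pi$, whose intensity is the maximum of theirs. Adding a point to $\Pi$ changes $S_1$ and $S_2$ by $O(1)$.

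Let $\Delta$ count the points which belong to only one of $\Pi_1,\Pi_2$, and the pairs of distinct points which each have a coordinate in a common interval $(\sqrt{w-1},\sqrt w]$. Then
$$\dE[\Delta]=O\Big(\sum_{w\le n}\ell^2/w\Big)=O(\ell^2\log n).$$
Once all these points are deleted, the chords and the intervals are in a bijection which preserves disjointness and inclusion in unions of blocks. Hence $|S_1-S_2|\le C\Delta$. The Mecke formula for one and two points \cite[Chapter 4]{LP} shows that tilting by $e^{tS_1}$ or $e^{tS_2}$ multiplies the mean of $\Delta$ by at most a constant. Jensen's inequality under each of the two tilted laws gives
$$|\log\dE[e^{tS_1}]-\log\dE[e^{tS_2}]|=O(\ell^2\log n).$$

Finally, let $\alpha_r$ be the analogue of $\log\dE[e^{tS_2}]$ for $r$ consecutive blocks. Translation invariance and independence give $|\alpha_{r+r'}-\alpha_r-\alpha_{r'}|\le T\log L$. So $|\alpha_r-r\alpha|\le T\log L$ for some $\alpha=O(\ell^3)$, and we take $\lambda_L(t)=\alpha/\ell$.
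\end{proof}

\noindent{\bf Proof of Theorem \ref{T-MOM}.}
The choice $L=\lfloor n^\eps\rfloor$ is admissible for all $n'\in[n,2n]$. By Lemma \ref{L-POIS}, the values of $(\log m_{n'}(t))/\sqrt{n'}$ in this range differ by $O(n^{-1/2+C\eps})$. Summing over dyadic ranges yields $\Lambda$ and the stated error term, since $\eps$ is arbitrary.

Write $f_n$ for $f$ with $L=\lfloor n^\eps\rfloor$. On $[-T,T]$, the function $f_n/\sqrt n-f_{2n}/\sqrt{2n}$ is $O(n^{-1/2+C\eps})$ and its $r$-th derivative is $O(n^{Cr\eps})$. By the Landau-Kolmogorov interpolation inequality, its $j$-th derivative is $O(n^{-(1-j/r)/2+C_r\eps})$ for $j<r$. For small $\eps$, these bounds are summable along $n,2n,4n,\ldots$ Hence $\Lambda$ is infinitely differentiable. The case $r=3$ gives
$$f_n'=\sqrt n\,\Lambda'+O(n^{1/6+C\eps}),\qquad f_n''=\sqrt n\,\Lambda''+O(n^{1/3+C\eps}).$$
By \eqref{COMP} and Taylor's formula, for $|\tau|\le n^{-1/5}$ and up to a negligible term,
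\begin{equation}\label{TAYLOR}
\dE_t[X_n^{i\tau}]=\exp\Big(i\tau f_n'(t)-\frac{\tau^2}2f_n''(t)+O(|\tau|^3n^{1/2+C\eps})\Big).
\end{equation}
The function $\Lambda$ is convex. If $\Lambda''(t)=0$, the modulus of \eqref{TAYLOR} at $\tau=n^{-1/5}$ tends to $1$, which contradicts Lemma \ref{L-DECAY}. So $\Lambda''>0$. As $\Lambda$ is nondecreasing, $\Lambda'>0$.

Given $K\geq 1$, choose $\lceil2K\sqrt n\rceil$ consecutive intervals of equal length, each with $\rho\geq c/K$, in $[n/2,n]$. They all contain a chord with probability at least $e^{-C_K\sqrt n}$, and then $X_n\ge e^{K\sqrt n}$. Thus $\Lambda(t)\ge Kt-C_K$ for $t>0$, and $\sup\Lambda'=\infty$.

Given $\delta\in(0,1)$, condition instead on $U_v\le\max(0,v-K\sqrt v)$ for all $v$. This event has probability at least $e^{-C_K\sqrt n}$. For $v>4K^2$, the conditional means $x_v$ of $X_v$ satisfy
$$x_v\le x_{v-1}+\frac2v\sum_{u\le v-K\sqrt v}x_u.$$
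We have $\sum_{u\le v-K\sqrt v}e^{\delta\sqrt u}\le3\delta^{-1}\sqrt v\,e^{\delta\sqrt v-\delta K/2}$ and $e^{\delta\sqrt v}-e^{\delta\sqrt{v-1}}\ge\delta e^{\delta\sqrt v}/(4\sqrt v)$. For $K$ large, induction gives $x_v=O(e^{\delta\sqrt v})$. By Jensen's inequality, $\Lambda(t)\ge\delta t-C_K$ for $t<0$, so that $\inf\Lambda'=0$. \qed

\medskip
We record two consequences. Use \eqref{TAYLOR} for $|\tau|\le n^{-1/4+1/100}$ and Lemma \ref{L-DECAY} for larger $|\tau|$, with $\eps$ small. This gives
\begin{equation}\label{LONE}
\int_{-H^2}^{H^2}\Big|\dE_t[X_n^{i\tau}]-\exp\Big(i\tau\sqrt n\,\Lambda'(t)-\frac{\tau^2}2\sqrt n\,\Lambda''(t)\Big)\Big|\,d\tau=O(n^{-3/10}).
\end{equation}
Moreover, for every $\eps>0$ and all events $B$ as in Lemma \ref{L-DECAY}, up to a negligible term,
\begin{equation}\label{LONEB}
\int_{-H^2}^{H^2}|\dE_t[X_n^{i\tau};B]|\,d\tau\le n^{-1/4+\eps}\,\dP_t(B).
\end{equation}

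\section*{Appendix C}
\begin{center}{\small THE EXPONENTIAL SUMS}\end{center}
\setcounter{section}{3}\setcounter{equation}{0}\setcounter{lem}{0}

From now on, $b=\lfloor n/2\rfloor$, $\dT=\dR/\mathbb Z$, $e(x)=e^{2\pi ix}$, and $\|x\|$ is the distance from $x$ to $\mathbb Z$. In this appendix, $\dQ$ is any $\kappa$-regular law.

Given $\eta\in\dT$, a pair of vertices $\{w,w'\}$ is \emph{$\delta$-separated} if $\|\eta(X_w-X_{w'})\|\ge\delta$. Let $D_a(\eta,\delta)$ be the largest number of disjoint $\delta$-separated pairs in $[0,a]$. Lemmas \ref{L-WIN} to \ref{L-RAT} are uniform in $\eta$ and involve only $U_1,\ldots,U_b$. They therefore also hold conditionally on $(U_v)_{v>b}$.

\begin{lem}\label{L-WIN}
Let $a,d,R$ be integers with $10\kappa\le d\le\sqrt a$, $1\le R\le a/d$ and $a+3d\le b$. Condition on $\cF_a$ and assume that $D_a(\eta,\delta)\ge R$. Then the window $(a,a+3d]$ contains at least $d/2$ disjoint pairs which are
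\begin{enumerate}
\item[(i)] $\delta/2$-separated, with probability at least $cRd/a$;
\item[(ii)] $\min(2\delta,1/8)$-separated, with probability at least $c(Rd/a)^4$.
\end{enumerate}
Here $c>0$ depends only on $\kappa$.
\end{lem}

\begin{proof}
Fix $R$ disjoint $\delta$-separated pairs in $[0,a]$, with union $W$. Let $r=1$ for (i) and $r=4$ for (ii). For a set $V$ of $r$ vertices in $(a+d,a+2d]$, consider the event that $U_v\in W$ for $v\in V$, and $U_v\in[0,a]\setminus W$ for all the other $v$ in the window. These $\binom dr$ events are disjoint, and each has probability at least
$$\Big(\frac{R}{2\kappa a}\Big)^r\Big(1-\frac{5\kappa}d\Big)^{3d}\ge c\Big(\frac Ra\Big)^r.$$

On such an event, reveal the $U_v$ of the window for $v\notin V$. For $v\in V$, reveal only the pair which contains $U_v$. There remain $2^r$ possibilities, each of conditional probability at least $(2\kappa)^{-r}$. It is enough to show that one of them has the required property.

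All the chords ending in the window start in $[0,a]$. So, for $a<u\le a+d$, the difference $X_{u+2d}-X_u$ is the sum of the known numbers $X_{U_v}$ over $u<v\le u+2d$, a range which contains $V$. Order each pair so that switching $U_v$ from its first to its second element adds some $y_v\in[\delta,1/2]$ to $\eta(X_{u+2d}-X_u)$ modulo $1$.

If $r=4$, some subset of the $y_v$ has a sum $y$ with $\|y\|\ge\min(4\delta,1/4)$. Indeed, either some $y_v$ is at least $1/4$, or we take the first partial sum to reach $\min(4\delta,1/4)$. If $r=1$, let $y=y_v$. In two of the possibilities, the values of $\eta(X_{u+2d}-X_u)$ differ by $y$ for every $u$. In one of these two, at least half of the $d$ pairs $\{u,u+2d\}$ are $\|y\|/2$-separated.
\end{proof}

Part (i) produces many pairs from a few, and part (ii) increases their separation.

\begin{lem}\label{L-AMP}
{\rm(i)} There is $c>0$, depending only on $\kappa$, such that for every $K\ge1$ and all integers $R\ge C_K$,
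$$\dQ\big(D_{n/8}(\eta,2\delta)\ge R,\ D_{n/4}(\eta,\delta)<K\sqrt n\big)\le e^{-cR}.$$
{\rm(ii)} Given $A,\gamma>0$, there are $K\ge1$ and $\eps_0,c_2>0$ with the following property. For $\log n\le s\le\sqrt n$ and every stopping time $\tau\ge n/4$,
$$\dQ\big(\tau+\gamma s\sqrt n<b,\ D_\tau(\eta,e^{-\eps_0s})\ge K\sqrt n,\ D_{b-1}(\eta,1/8)<c_2s\sqrt n\big)\le e^{-As}.$$
\end{lem}

\begin{proof}
For (i), we may assume $R\le K\sqrt n$. Take $d=\lfloor\sqrt n/(8K)\rfloor$ and apply Lemma \ref{L-WIN}(i) to consecutive windows in $[n/8,n/4]$. The lower bounds for their probabilities of success add up to at least $c'R$, where $c'$ depends only on $\kappa$. Outside an event of probability $e^{-c'R/8}$, we obtain $c'Rd/4$ pairs. This exceeds $K\sqrt n$ when $R\ge C_K$.

For (ii), let $K$ be a large integer, $R=\lceil K\sqrt n\rceil$ and $d=\lfloor\sqrt n/(5K)\rfloor$. Examine $J=\lfloor\gamma Ks\rfloor$ consecutive windows after $\tau$. Their total length is less than $\gamma s\sqrt n$. We maintain a level $\delta$, initially $e^{-\eps_0s}$, for which $R$ disjoint $\delta$-separated pairs are available. At the start $a$ of each window, $1/3\le Rd/a\le1$. So the window succeeds in the sense of Lemma \ref{L-WIN}(ii) with conditional probability at least some $c_0$, which depends only on $\kappa$. After $11K^2$ successes at level $\delta$, we have $R$ new pairs and we replace $\delta$ by $\min(2\delta,1/8)$.

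Choose $K$ so that $c_0J/8\ge As$. Outside an event of probability $e^{-As}$, there are at least $c_0J/2$ successes. Then choose $\eps_0$ so that $11K^2\lceil\eps_0s/\log2\rceil\le c_0J/4$. The level reaches $1/8$ after at most $c_0J/4$ successes. The remaining ones provide at least $c_0Jd/8\ge c_2s\sqrt n$ pairs.
\end{proof}

\begin{lem}\label{L-RAT}
There are $c,c_3>0$ such that, for all reduced fractions $p/q$ with $2\le q\le H$,
$$\dQ\big(D_{b-1}(p/q,1/8)<c_3n\big)=O(n^{-c}q^{-8}).$$
\end{lem}

\begin{proof}
Use Lemma \ref{L-AMP}(ii) with $A=1$, $\gamma=1/5$, $s=\sqrt n$ and $\tau=\lceil n/4\rceil$. It remains to bound the probability $P$ that $D_{n/4}(p/q,1/(4H))<K\sqrt n$. We do this in two ways.

First, the pair $\{0,1\}$ is $1/H$-separated because $X_1-X_0=1$. Apply Lemma \ref{L-WIN}(i), with $R=1$ and $d=\lfloor n^{1/8}\rfloor$, to consecutive windows in $[n^{1/4},n^{1/2}]$. The lower bounds $cd/a$ add up to at least $c'\log n$. So some window succeeds, outside an event of probability $n^{-c'}$. Lemma \ref{L-AMP}(i) with $R=\lfloor d/2\rfloor$ then gives $P=O(n^{-c'})$.

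Second, let $R=\lceil C'\log q\rceil$ with $C'$ a large constant. If $X_{2R}<q$, the pairs $\{2i,2i+1\}$ with $i<R$ are $1/q$-separated. By Lemma \ref{L-GROW}(iii), $\dQ(X_{2R}\ge q)\le q^{-17}e^{C\sqrt R}=O(q^{-16})$. Lemma \ref{L-AMP}(i) then gives $P=O(q^{-16})$. We conclude by taking the geometric mean of the two bounds.
\end{proof}

We now cut the chain at $b$. Let $\cC=\{v>b:U_v<b\}$ and $M=X_bY_b$. Let $\cG$ be generated by $\cF_b$, the set $\cC$, and the $U_v$ with $v>b$ and $v\notin\cC$. By \eqref{CUT} and \eqref{MULT},
$$X_n=M+\sum_{v\in\cC}X_{U_v}Y_v,\qquad M\le X_n\le nM.$$
Under $\dP$ and given $\cG$, the $U_v$ with $v\in\cC$ are independent and uniform on $\{0,\ldots,b-1\}$. Hence
\begin{equation}\label{PSI}
|\dE[e(\xi X_n)\mid\cG]|=\Psi(\xi):=\prod_{v\in\cC}|\phi(\xi Y_v)|,\qquad\phi(\eta)=\frac1b\sum_{u<b}e(\eta X_u).
\end{equation}
Grouping the terms of $\phi$ in pairs shows that
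\begin{equation}\label{PHI}
|\phi(\eta)|\le1-cD_{b-1}(\eta,1/10)/n.
\end{equation}
Under $\dQ$, any fixed set of $r$ vertices in $(b,n]$ contains at least $r/(6\kappa)$ elements of $\cC$, outside an event of probability $e^{-r/(24\kappa)}$.

\begin{lem}[Minor arcs]\label{L-MINOR}
Let $A>0$. For $n$ large, the following holds for all $k\ge1$ and $\log^{5/4}n\le s\le\sqrt n$. If $\|q\xi\|\ge e^s/k$ for every integer $1\le q<e^s$, then
$$\dE_\dQ[\Psi(\xi);M\ge k/(2n)]\le e^{-As}.$$
\end{lem}

\begin{proof}
\emph{Step 1: constants and exceptional events.} Let $A'=A+1$, and take $c_1$ from Lemma \ref{L-GROW}(iv) for $A'$. Put $a=b-1-\lceil\gamma s\sqrt n\rceil$, so that $\rho(a,b)=O(\gamma s)$. In Lemma \ref{L-GROW}(iii), choose first $p$ large and then $\gamma\le1/5$ small, to get $\dQ(Z(a,b)\ge e^{c_1s/8})\le e^{-A's}$. Take $K,\eps_0,c_2$ from Lemma \ref{L-AMP}(ii) for $A'$ and $\gamma$. Let $\alpha=\min(\eps_0,c_1)/10$. Finally, let $K'\geq K+1$ be large in terms of all these constants, and let $r=\lfloor K'\sqrt n\rfloor$.

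Outside an event of probability $O(n^2e^{-A's})$, we have:
\begin{enumerate}
\item[(a)] $X_b\ge e^{c_1\sqrt n}$, $X_b\le e^{c_1s/4}X_a$, and $[n/20,n/10]$ contains a chord;
\item[(b)] $X_{u'}/X_u$ and $Y_u/Y_{u'}$ are at most $e^{\alpha s/10}$ whenever $0\le u'-u\le K's$, and also whenever $u\ge n/10$ and $0\le u'-u\le r$;
\item[(c)] any $r$ consecutive vertices in $(b,n]$ include at least $r/(6\kappa)$ elements of $\cC$.
\end{enumerate}
For (b), we use \eqref{MULT}, the bound $\rho(u,u')=O(\sqrt s)$, and Lemma \ref{L-GROW}(iii) with $p$ large. Below, we work on the event where (a), (b), (c) hold and $M\ge k/(2n)$.

\emph{Step 2: the second half of the chain.} By Dirichlet's theorem, there is $q\le e^{\alpha s}$ such that $\lambda=\|q\xi\|\le e^{-\alpha s}$. By assumption, $\lambda\ge e^s/k$. Call a vertex $v>b$ \emph{useful} if
$$\lambda Y_v\le e^{-\alpha s/2}\qquad\text{and}\qquad\lambda Y_vX_b\ge e^{c_1s/2}.$$
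Let $v_0$ be the first $v\ge b$ satisfying the first inequality. Since $Y_n=1$, (b) gives $v_0\le n-r$. We claim that every $v\in(v_0,v_0+r]$ is useful. If $v_0=b$, then
$$\lambda Y_vX_b\ge\lambda Me^{-\alpha s/10}\ge e^{s-\alpha s/10}/(2n).$$
If $v_0>b$, then $\lambda Y_v\ge\lambda Y_{v_0-1}e^{-\alpha s/5}\ge e^{-\alpha s}$, while $X_b\ge e^{c_1s}$. The claim follows in both cases.

\emph{Step 3: the first half of the chain.} Fix $v>b$ and condition on $(U_w)_{w>b}$. Then $\eta=\xi Y_v$ and $\lambda'=\lambda Y_v$ are deterministic, and $q\eta=\pm\lambda'$ modulo $1$. Let $\tau_0$ be the first $u\le b$ with $\lambda'X_u\ge1/4$, or $b$ if there is none. Put $\tau=\max(\tau_0,\lceil n/4\rceil)$.

Suppose that $v$ is useful. Since $X_u\le2X_{u-1}$, we have $1/4\le\lambda'X_{\tau_0}\le1/2$. Hence $X_{\tau_0}\ge e^{\alpha s/2}/4$ and $X_b/X_{\tau_0}\ge e^{c_1s/2}$. By (a), $\tau_0<a$, so that $\tau+\gamma s\sqrt n<b$. By (b), $\tau_0>K's$.

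Let $R=\lfloor K's\rfloor$ if $\tau_0\le n/8$, and $R=\lceil K\sqrt n\rceil$ otherwise. Consider $w<R$ and $w'\in(\tau_0-R,\tau_0]$. By (b), $X_{w'}\ge e^{-\alpha s/10}X_{\tau_0}$. We also have $X_w\le X_{w'}/2$. In the first case, this is because $X_w\le e^{\alpha s/10}$. In the second case, it is due to the chord in $[n/20,n/10]$. Consequently $e^{-\alpha s}\le\lambda'(X_{w'}-X_w)\le1/2$, and
$$\|\eta(X_{w'}-X_w)\|\ge\frac1q\|\lambda'(X_{w'}-X_w)\|\ge e^{-2\alpha s}.$$
Thus $D_{\tau_0}(\eta,e^{-2\alpha s})\ge R$.

In the second case, this already gives $D_\tau(\eta,e^{-\eps_0s})\ge K\sqrt n$. In the first case, Lemma \ref{L-AMP}(i) gives the same conclusion outside an event of probability $e^{-cR}\le e^{-A's}$. By Lemma \ref{L-AMP}(ii) and \eqref{PHI}, outside a further event of probability $e^{-A's}$,
$$|\phi(\xi Y_v)|\le1-cc_2s/\sqrt n.$$

\emph{Step 4: conclusion.} Take a union bound over $v$. By Step 2 and (c), the last inequality applies to at least $r/(6\kappa)$ elements of $\cC$. For $K'$ large, this gives $\Psi(\xi)\le e^{-A's}$. The expectation is therefore $O(n^2e^{-A's})$, which is at most $e^{-As}$ for $n$ large.
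\end{proof}

\begin{lem}[Major arcs]\label{L-MAJOR}
There are events $B_q\in\cG$, for $2\le q\le H$, determined by the $U_v$ with $v\notin(0.6n,0.9n]$, such that $\dQ(B_q)=O(n^{-c_4}q^{-3})$ for some $c_4>0$ depending only on $\kappa$. Moreover, uniformly for $k\geq1$, $p$ coprime to $q$ and $|\theta|\le2H/k$, the quantity
$$\dE_\dQ[\Psi(p/q+\theta);B_q^c,\ M\le2k]$$
is negligible.
\end{lem}

\begin{proof}
Let $r=\lceil\log^3n\rceil$. Define $B_q$ as the event that either $Y_{n-r}>\sqrt q$, or $D_{b-1}(p'/q,1/8)<c_3n$ for some fraction $p'/q$ whose reduced denominator is at least $\sqrt q$. The first possibility requires more than $\frac12\log_2q$ chords in $[n-r,n]$. By Lemma \ref{L-GROW}(i), it has probability $O(n^{-1/4}q^{-3})$. By Lemma \ref{L-RAT}, the second has probability $O(q\cdot n^{-c}q^{-4})$.

Outside an event of negligible probability, $Y_b\ge H^3$ by Lemma \ref{L-GROW}(ii), and $\cC$ has at least $r/(6\kappa)$ elements in $(n-r,n]$. Let $v$ be one of them, and assume that $B_q$ fails and $M\le2k$. Then $Y_v\le\sqrt q$, so $pY_v/q$ has reduced denominator at least $\sqrt q$. Furthermore, $|\theta|Y_vX_u\le4H^2/Y_b=o(1)$ for all $u<b$. The pairs which are $1/8$-separated for $pY_v/q$ thus remain $1/10$-separated for $(p/q+\theta)Y_v$. By \eqref{PHI}, $\Psi(p/q+\theta)\le e^{-c\log^3n}$.
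\end{proof}

\section*{Appendix D}
\begin{center}{\small PROOF OF THE LOCAL LIMIT THEOREM}\end{center}
\setcounter{section}{4}\setcounter{equation}{0}\setcounter{lem}{0}

\noindent{\bf Proof of Theorem \ref{T-LLT}.}
Let $G_n$ be the normal density with mean $\sqrt n\,\Lambda'(t)$ and variance $\sqrt n\,\Lambda''(t)$. We have to prove that
\begin{equation}\label{GOAL}
k\,\dP_t(X_n=k)=G_n(\log k)+O(n^{-1/4-c}).
\end{equation}
We have $k\,\dP_t(X_n=k)\le k^{-1}\dE_t[X_n^2]$. By Lemma \ref{L-GROW}(iii) and (iv), there are $0<c_0<1<C_0$ such that both main terms in \eqref{GOAL} are negligible unless $c_0\sqrt n\le\log k\le C_0\sqrt n$. We assume that $k$ lies in this range.

The event $\cE=\{k/(2n)\le M\le2k\}$ belongs to $\cG$ and contains $\{k/2\le X_n\le2k\}$. Let $y=\log(X_n/k)$, so that $|y|\le\log(2n)$ on $\cE$. For an event $B$, set
$$F(\xi,B)=\dE_t\big[e^{-ty}e(\xi(X_n-k));\cE\cap B\big]=\frac{k^t}{m_n(t)}\dE\big[e(\xi(X_n-k));\cE\cap B\big],$$
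and write $F(\xi)$ when $B$ is the whole space. Fourier inversion gives
$$k\,\dP_t(X_n=k)=k\int_\dT F(\xi)\,d\xi.$$
If $B\in\cG$, we condition on $\cG$ in the expression under $\dP$ and use \eqref{PSI}. This yields
\begin{equation}\label{FPSI}
|F(\xi,B)|\le(2n)^T\,\dE_t[\Psi(\xi);\cE\cap B].
\end{equation}

Fix a smooth function $\chi$ with $\ind_{[-1,1]}\le\chi\le\ind_{[-2,2]}$. To each reduced fraction $p/q\in\dT$ with $q\le H$, attach the cutoff $\chi(k(\xi-p/q)/H)$. These functions have disjoint supports. Denote their sum by $\Xi$.

\emph{The minor arcs.} Let $\mathfrak h(\xi)=\min_{q\ge1}\max(q,k\|q\xi\|)$, which is at most $k$. If $\mathfrak h(\xi)\le H$, then $\Xi(\xi)=1$. Otherwise, Lemma \ref{L-MINOR} applies with $s=(\log\mathfrak h(\xi))/C_0$ and $A=3C_0$. Together with \eqref{FPSI}, it gives $|F(\xi)|\le(2n)^T\mathfrak h(\xi)^{-3}$. The set $\{\mathfrak h\le x\}$ has measure at most $2x^2/k$. Therefore
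$$k\int_\dT(1-\Xi(\xi))|F(\xi)|\,d\xi=O(n^T/H).$$

\emph{The major arcs with $q\ge2$.} Write $F(\xi)=F(\xi,B_q)+F(\xi,B_q^c)$ on the arc at $p/q$. By \eqref{FPSI} and Lemma \ref{L-MAJOR}, the terms with $B_q^c$ make a negligible total contribution. Let $\widehat\chi(x)=\int\chi(\theta)e(\theta x)\,d\theta$ and
$$\Theta=\ind_\cE\,e^{-ty}H\widehat\chi\big(H(e^y-1)\big).$$
Integrating over the arc, we see that the term with $B_q$ contributes at most $\dE_t[|\Theta|;B_q]$ in modulus. In the same way, the arc at $0$ contributes exactly $\dE_t[\Theta]$.

Put $w(y)=H/(1+H^2y^2)$. Since $\widehat\chi$ is a Schwartz function,
\begin{equation}\label{THETA}
|\Theta-H\widehat\chi(Hy)|\le Cw(y)/H,\qquad|\Theta|\le Cw(y).
\end{equation}
Indeed, if $|y|\le\log2$, then $\cE$ holds and we use the mean value theorem. If $|y|>\log2$, then $|\Theta|=O(H^{-3})$, $\Theta$ vanishes for $|y|>\log(2n)$, and $H\widehat\chi(Hy)=O(w(y)/H)$.

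We have $w(y)=\frac12\int e^{-|\tau|/H}e^{i\tau y}\,d\tau$. So \eqref{LONEB} gives, up to a negligible term,
$$\dE_t[w(y);B_q]\le n^{-1/4+\eps}\,\dP_t(B_q).$$
Take $\eps=c_4/2$ and sum over $p$ and $q$. As $\sum_qq\cdot q^{-3}$ converges, the arcs with $q\ge2$ contribute $O(n^{-1/4-c_4/2})$.

\emph{The arc at $0$.} The same argument gives $\dE_t[w(y)]=O(1)$. By \eqref{THETA} and \eqref{LONE},
\begin{align*}
\dE_t[\Theta]&=\frac1{2\pi}\int\chi\Big(\frac{\tau}{2\pi H}\Big)k^{-i\tau}\dE_t[X_n^{i\tau}]\,d\tau+O(1/H)\\
&=G_n(\log k)+O(n^{-3/10}).
\end{align*}
Adding the three contributions proves \eqref{GOAL}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{T-KEY}.}
Take $c\le1/10$ as in Theorem \ref{T-LLT} for $T=1$, and let
$$I_n=\{k:|\log k-\beta\sqrt n|\le n^{1/4+c/2}\}.$$
Markov's inequality and Theorem \ref{T-MOM}, with $t=\pm n^{-1/4+c/2}/\sigma^2$ and $\eps=c/2$, give $\dP(X_n\notin I_n)=O(\exp(-n^{c/2}))$. The mass of $p_n$ outside $I_n$ obeys the same bound. Summing the error in Theorem \ref{T-LLT} at $t=0$ over $I_n$ gives $O(n^{-c/2})$. This proves (i).

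Let $d_q$ be the distance in (ii). Consider the intervals $(jq,(j+1)q]$ with $j\ge n$ which meet $I_n$. On each of them, $p_n$ is constant up to a factor $1+O(1/n)$. By (i), this gives $d_q\le\dP(X_n\le nq)+o(1)$. On the other hand, the residues in $[1,q/n]$ have uniform measure at most $1/n$, so $d_q\ge\dP(X_n\le q/n)-1/n$. Since $\log n=o(n^{1/4})$, (i) shows that both bounds equal $\Phi((\log q-\beta\sqrt n)/(\sigma n^{1/4}))+o(1)$, uniformly in $q$.

Finally, take $t=-1$ in Theorem \ref{T-LLT}. The factor $k^{t+1}$ disappears, and the maximum over $k$ of the Gaussian term tends to $1$. This proves (iii). \qed

\end{document}
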